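# Depth Does Not Restore In-Between Uncertainty in Wide Mean-Field Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Gaussian distributions over the weights of a deep ReLU network can represent any continuous predictive mean and variance. In experiments, however, variational inference often selects one that is overconfident between observations. We prove that the variational objective forces this behaviour in wide networks, at every depth and for every fixed regression dataset. At width $n$, consider any mean-field distribution whose evidence lower bound is within $o(n)$ of optimal. If its predictive variance vanishes at the training inputs, then it vanishes on their entire convex hull. The exact posterior of the same network keeps a positive variance there. The theorem allows all noise variances down to almost $n^{-2}$, and assumes that the variational variances are at most a fixed multiple of the prior variances. Without that assumption, we determine the optimal evidence lower bound up to $O(n)$. It is a sum of iterated logarithms, one per hidden layer, which arises because each layer can be silenced cheaply only by silencing the layer before it.

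## 1 Introduction

A Bayesian neural network (BNN) should be uncertain where it has no data. In practice its posterior is often replaced by a factorised Gaussian, fitted by mean-field variational inference (MFVI) [2, 7]. Foong et al. [6] separated two requirements on such a method:

**Criterion 1.** Some member of the variational family predicts like the exact posterior.

**Criterion 2.** The objective selects such a member.

They showed that ReLU networks with one hidden layer fail Criterion 1. There are simple geometries in which these networks cannot have *in-between uncertainty*, meaning high variance between regions of low variance. They also showed that a second hidden layer removes every restriction on the mean and variance. Yet their deep networks remained overconfident after maximising the evidence lower bound (ELBO), even when initialised at a good approximation. They suggested that the objective was at least partly responsible. Farquhar et al. [5] argued instead that depth makes the mean-field assumption largely harmless.

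We prove that the objective causes this failure in wide networks of every depth. Writing $n$ for the width, we obtain three results.

1. **Near-optimal mean-field posteriors have no in-between uncertainty** (Theorem 1). Their variance on the convex hull of the data is bounded by a vanishing function of their variance at the data, up to errors that disappear with width. Restoring a constant amount of uncertainty costs order $n$ nats of ELBO, and this order is sharp (Proposition 1).
2. **The optimal ELBO has an explicit expansion** (Theorem 2). Its proof shows that low variance at the data forces the first hidden layer to switch off. This brings the convexity obstruction of shallow networks back at any depth.
3. **The failure comes from the approximation** (Theorem 3 and Corollary 1). In the same limit, the exact posterior is certain at the data and uncertain at every other point.

Theorem 1 has two restrictions. The noise variance must be at least $n^{\kappa-2}$ for some $\kappa>0$, and the bound grows with the largest ratio of variational to prior variance. Theorem 2 states what we can prove for the ELBO maximiser with no control on that ratio.

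## 2 Background

Fix a dataset $\{(x_j,y_j)\}_{j=1}^N$ with distinct inputs $x_j\in\mathbb R^D$ and labels $y_j\in\mathbb R$. We assume that no input coordinate is zero at every $x_j$. Such a coordinate is also zero on the convex hull, and can be deleted. The likelihood is Gaussian with variance $\sigma^2$.

### 2.1 Networks and Priors

Let $\psi(a)=\max(0,a)$. The network has $L\ge2$ hidden layers of width $n$:

$$
h^1=\psi\Big(\tfrac{\sigma_w}{\sqrt D}W^1x+\sigma_bb^1\Big),\qquad
h^l=\psi\Big(\tfrac{\sigma_w}{\sqrt n}W^lh^{l-1}+\sigma_bb^l\Big),\qquad
f=\tfrac{\sigma_w}{\sqrt n}\,w\cdot h^L+\sigma_bb .
$$

Here $\sigma_w,\sigma_b>0$ are fixed, and all parameters $\theta_i$ are independent $\mathcal N(0,1)$ under the prior $p$. This is the scaling used in [6]. As $n\to\infty$, the prior converges to a Gaussian process (GP) [9].

### 2.2 Mean-Field Variational Inference

For $1\le M\le\infty$, let $\mathcal Q_M$ consist of the distributions $q=\prod_i\mathcal N(\mu_i,s_i^2)$ with $0<s_i^2\le M$. Thus $\mathcal Q_\infty$ is the full mean-field family, while in $\mathcal Q_1$ no parameter is more uncertain than under the prior. The ELBO is

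$$
\mathcal L(q)=\sum_j\mathbb E_q\log\mathcal N\big(y_j;f(x_j),\sigma^2\big)-\mathrm{KL}(q\|p).
$$

It has a maximiser in each $\mathcal Q_M$, because it is continuous and has compact superlevel sets. For $q\in\mathcal Q_M$ we write

$$
\Delta=\max_{\mathcal Q_M}\mathcal L-\mathcal L(q),\qquad
V=\frac1N\sum_j\mathrm{Var}_q[f(x_j)],\qquad
\tau=\frac{N}{n\sigma^2}.
$$

We call $\Delta$ the *shortfall* of $q$. The number $\tau$ is the precision of the data per neuron.

Let $\operatorname{Log}t=\max(1,\log t)$, and let $\operatorname{Log}_k$ be its $k$-fold iterate. Throughout, we fix $\kappa\in(0,1)$, set $\gamma=\kappa/(10L)$, and assume

$$
\sigma^2\ge n^{\kappa-2}. \tag{1}
$$

Constants $C$ may depend on the dataset, $L$, $\kappa$, $\sigma_w$ and $\sigma_b$. They do not depend on $n$, $\sigma$, $M$ or $q$.

## 3 Mean-Field Inference in Deep Networks

Our main result bounds the variance between the data in terms of the variance at the data.

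**Theorem 1 (No in-between uncertainty).** *Let $M<\infty$, and let $q\in\mathcal Q_M$ have shortfall $\Delta\le n$. For every $x$ in the convex hull of the training inputs,*

$$
\mathrm{Var}_q[f(x)]\le CM\left(\frac1{\operatorname{Log}_{L-1}(1/V)}+\frac\Delta n+n^{-\gamma}\right). \tag{2}
$$

*Moreover,*

$$
(2+\tau)^{-C}\le V\le\frac1N\sum_j\mathbb E_q\big(f(x_j)-y_j\big)^2\le\frac{C\operatorname{Log}_2\tau}{\tau}. \tag{3}
$$

Fix $M$, and let $n\to\infty$ with $\Delta=o(n)$. If $\tau$ stays bounded, the variance at the data stays bounded away from zero. If $\tau\to\infty$, the network fits the labels and its variance tends to zero on the whole hull. No noise level allowed by (1) gives vanishing variance at the data together with non-vanishing variance between them.

By the universality theorem of [6], no such inequality holds without a condition on the objective. The next result shows that the term $M\Delta/n$ has the right order.

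**Proposition 1 (Cost of in-between uncertainty).** *Fix a point $x_*$ of the hull that is not a training input. For $1\le M\le n^\gamma$ and $0<v\le1$, there is a $q\in\mathcal Q_M$ with*

$$
\mathrm{Var}_q[f(x_*)]\ge v/C\qquad\text{and}\qquad\Delta\le nv/M+Cn^{1-\gamma},
$$

*where $C$ may also depend on $x_*$.*

In particular, the dependence on $M$ cannot be removed from a theorem about approximate maximisers. For exact maximisers over the full family we have the following. Define

$$
F(\tau)=\frac12\sum_{k=1}^{L-1}\log\operatorname{Log}_k\tau+\frac{D+1}2\log\operatorname{Log}_L\tau .
$$

**Theorem 2 (The unrestricted optimum).** *For every $1\le M\le\infty$,*

$$
\Big|\max_{\mathcal Q_M}\mathcal L+\tfrac N2\log(2\pi\sigma^2)+nF(\tau)\Big|\le Cn. \tag{4}
$$

*Let $q$ maximise the ELBO over $\mathcal Q_\infty$, and let $I=\{i:s_i^2>n^{\gamma/2}\}$. For every $x$ in the hull and every $l<L$,*

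$$
\frac{\mathbb E_q\|h^l(x)\|^2}{n}\le\frac C{\operatorname{Log}_{L-1}\tau},\qquad
\mathbb E_q\mathrm{Var}_q[f(x)\mid\theta_I]\le\frac C{\operatorname{Log}_{L-1}\tau}+Cn^{-\gamma/2}. \tag{5}
$$

Thus, as $\tau\to\infty$, the unrestricted maximiser could retain in-between uncertainty only through parameters whose variance exceeds the prior variance by a power of the width.

**Remark 1.** Observing each input $r$ times is equivalent to averaging the labels and replacing $\sigma^2$ by $\sigma^2/r$. Multiplying the KL term by a temperature $T$ gives the same maximisers as replacing $\sigma^2$ by $T\sigma^2$. The collapse therefore also occurs at a fixed noise level, under replication or tempering. Appendix A allows the set of inputs to grow with $n$ as well.

### 3.1 Intuition for Theorems 1 and 2

Since the output weights are independent, their contributions to the variance add. To fit precise data, MFVI must suppress each of the $n$ contributions separately. Shrinking an output weight costs about $\frac12\log\tau$ nats.

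A ReLU neuron offers a cheaper option. If its pre-activation has a sufficiently negative constant mean and variance $1/\log\tau$, its output has second moment at most $1/\tau$. Reducing the variance of its bias to this level costs only $\frac12\log\log\tau$ nats.

The pre-activation also receives noise through its incoming weights. The cheapest way to remove that noise is to make the previous layer's mean square at most of order $1/\log\tau$. This is the original problem one layer down, with $\tau$ replaced by $\log\tau$. Repeating the step produces $F(\tau)$ and reaches the first layer.

Squared first-layer activations are convex in $x$. If they are small at the data, they are small on the hull. Later layers cannot amplify what remains, because large weights would cost too much.

The labels do not affect this calculation to leading order. They can be fitted by a few neurons per layer, at a cost of $O(n^{1-\gamma})$. It follows that the means of the output weights have squared norm $o(n)$, so they transmit almost none of the hidden layers' randomness.

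## 4 Comparison with Exact Inference

Let $v_{\mathrm{GP}}(x)$ be the variance of the limiting GP at $x$, given its noise-free values at $x_1,\dots,x_N$.

**Theorem 3 (Exact posterior).** *Let $n\to\infty$ and $\sigma\to0$, subject to (1). The exact posterior variance tends to zero at each training input. At every other $x$,*

$$
\liminf_{n\to\infty}\mathrm{Var}[f(x)\mid\text{data}]\ge v_{\mathrm{GP}}(x)>0 .
$$

Combining Theorems 1 and 3 shows that Criterion 2 fails.

**Corollary 1.** *Fix $M<\infty$. Let $n^{\kappa-2}\le\sigma_n^2=o(1/n)$, and let $q_n\in\mathcal Q_M$ have shortfall $o(n)$. At every point of the hull other than the training inputs,*

$$
\frac{\mathrm{Var}[f(x)\mid\text{data}]}{\mathrm{Var}_{q_n}[f(x)]}\to\infty .
$$

This is consistent with the initialisation experiment in [6]. In this regime, an optimiser that starts from an accurate predictive and comes within $o(n)$ of the best ELBO in $\mathcal Q_M$ must lose its in-between uncertainty.

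## 5 Related Work

The closest work is that of Foong et al. [6]. Their bounds hold for every mean-field distribution, but only with one hidden layer. We use their observation that squared first-layer ReLU activations are convex. Farquhar et al. [5] extended their universality theorem to marginal predictive distributions. They noted that such constructions may have a poor ELBO, and that the persistence of the pathology in deep networks was unproved.

Coker et al. [4] analysed ELBO maximisers in wide networks of any depth. For odd activations and a fixed likelihood, they proved that the predictive returns to the prior, and they showed that this statement does not extend to ReLU. Their result describes underfitting. Ours reaches the regime where a ReLU network fits the data and becomes overconfident. We follow them in controlling the optimum through comparison distributions. The small subnetwork in Lemma 5 uses the same scaling idea as their lower bound for linear networks.

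Trippe and Turner [11] observed that variational BNNs prune many hidden units. Theorem 2 proves a form of pruning that acts through the pre-activations. Zhang and Randrianarisoa [13] study likelihood tempering in wide variational networks with linear activations. Odgers et al. [10] show that MFVI can also overestimate predictive variance, so the direction of its error depends on the setting.

Theorem 3 adapts the familiar convergence of wide posteriors to GP posteriors [8] to vanishing noise. We include it to make the comparison rigorous.

## 6 Conclusions

Deep mean-field ReLU networks can express in-between uncertainty, but at large width the ELBO penalises it. The cheapest way to be certain at the data is to silence the hidden layers, and this silences them on the convex hull.

Several questions remain. We have not excluded polynomially inflated variances at the unrestricted maximiser. We have not treated noise below the range (1), or Monte Carlo dropout. The iterated logarithm in (2) also decays extremely slowly, so our results identify the limit but give no useful numerical bounds at practical widths.

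## Broader Impact

A better ELBO is often read as evidence of better uncertainty estimates. Our results give a broad setting in which this reading is wrong. Applications that rely on uncertainty between observations should test it directly.

## A General Statements and Proofs of Theorems 1 and 2

**Normalisation.** Absorb $\sigma_w/\sqrt D$ into $x$, divide $h^l$ by $\sigma_w^{l-1}$, and divide $f$, $y_j$ and $\sigma$ by $\sigma_w^L$. By homogeneity of $\psi$, the network becomes

$$
h^1=\psi(W^1x+\beta_1b^1),\qquad h^l=\psi(W^lh^{l-1}/\sqrt n+\beta_lb^l),\qquad f=w\cdot h^L/\sqrt n+\beta b,
$$

with fixed $\beta_l,\beta>0$. This changes $\tau$ and $V$ by constant factors and $F(\tau)$ by $O(1)$, so it affects only the constants in our statements.

**General statement.** We prove Theorems 1 and 2 for any dataset, possibly depending on $n$, that satisfies the following for a fixed $R$:

- $\|x_j\|\le R$ for all $j$, and $\frac1N\sum_jx_{jd}^2\ge1/R$ for every coordinate $d$.
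- $y_j=g(x_j)$, where $g$ is a ReLU network with $L$ hidden layers of width $k\le R$ and parameters bounded by $R$.
- $\tau\le Rn^{1-\kappa}$.

The conclusions hold at every $x=\sum_j\pi_jx_j$, where $\pi$ is a probability vector with $\pi_j\le R/N$. Constants depend on the data only through $R$ and $D$.

A fixed dataset satisfies these conditions for large $R$. To construct $g$, choose an affine function that is positive on the hull and takes distinct values at the inputs. Pass it through $L-1$ layers, and interpolate piecewise linearly in the last layer. Once $R\ge N$, the points $x$ above make up the whole hull.

**Notation.** Write $\langle u\rangle=\frac1N\sum_j\mathbb E_q\,u(x_j)$ and

$$
a_i^l=\langle(h_i^l)^2\rangle,\qquad K_l=\frac1n\sum_ia_i^l,\qquad\lambda_L=\tau,\qquad\lambda_{l-1}=\operatorname{Log}\lambda_l .
$$

Then $F(\tau)=\frac12\sum_{l=1}^{L-1}\log\lambda_l+\frac{D+1}2\log\lambda_0$.

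Each parameter contributes $\frac12\mu^2+\varphi(s)$ to the KL divergence, where $\varphi(s)=\frac12(s^2-1)-\log s\ge0$. Its *excess* is $\mu^2+(s^2-4)_+$. Let $\mathcal E$ be the total excess of the hidden layers. For a hidden neuron $i$, let $r_i^2$ be $4$ plus the total excess of its incoming weights and bias.

Up to the additive constant in (4), the negative ELBO is

$$
J(q)=\mathrm{KL}(q\|p)+\frac{n\tau}2\langle(f-y)^2\rangle .
$$

Let $\mu_w$ be the mean of $w$, and put $m(x)=\mu_w\cdot h^L(x)/\sqrt n$. Conditioning on the hidden layers gives

$$
\mathrm{Var}_q[f(x)]=U(x)+\mathrm{Var}_q[m(x)],\qquad U(x)=\frac1n\sum_is_{w_i}^2\,\mathbb E_q[h_i^L(x)^2]+\beta^2s_b^2. \tag{6}
$$

We compare $J$ with an objective that involves neither the labels nor the output layer:

$$
H_\tau(q)=\mathrm{KL}_{\rm hidden}(q\|p)+\frac12\sum_i\log(1+\tau a_i^L).
$$

The minimum of $\varphi(s)+\tau as^2/2$ is $\frac12\log(1+\tau a)$, attained only at $s^2=1/(1+\tau a)$. Hence, by (6),

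$$
\tfrac12\|\mu_w\|^2+H_{\tau'}(q)\le\mathrm{KL}(q\|p)+\tfrac12n\tau'V\qquad\text{for every }\tau'>0. \tag{7}
$$

When $\tau'=\tau$, the right side is at most $J(q)$. Let $J^*$ and $H^*$ be the infima of $J$ and $H_\tau$ over $\mathcal Q_M$.

**Standard facts.** We use the following three results.

- If $G$ is an $n\times n'$ matrix of independent standard Gaussians, then $\mathbb E\|G\|_{\rm op}^t\le C_t(n+n')^{t/2}$ [12].
- For independent $\theta_i\sim\mathcal N(\mu_i,s_i^2)$ and locally Lipschitz $u$ with square-integrable gradient, $\mathrm{Var}[u]\le\sum_is_i^2\,\mathbb E(\partial_iu)^2$. This is the Gaussian Poincaré inequality [1].
- An average of $n$ i.i.d. variables with bounded $t$-th moment, $t\ge2$, deviates from its mean by more than $\delta$ with probability at most $C_t(\delta\sqrt n)^{-t}$. This follows from the Marcinkiewicz–Zygmund inequality [3].

### A.1 Preliminary Lemmas

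**Lemma 1.** *The variables $A_l=1+(\|W^l\|_{\rm op}+\|b^l\|)/\sqrt n$ are independent, and $\mathbb EA_l^t\le C_t(1+\mathcal E/n)^{t/2}$ for $t\ge2$. If $\|x\|\le R$, then $\|h^l(x)\|\le C\sqrt n\,A_1\cdots A_l$. In particular, $K_l\le C(1+\mathcal E/n)^L$.*

The next lemma passes the cost of silencing a neuron down to the preceding layer. Let $T_i$ be the sum of $\varphi(\min(s,1))$ over the incoming weights and bias of neuron $i$.

**Lemma 2.** *Let $\lambda>0$ and $\lambda'=\operatorname{Log}\lambda$. For a neuron $i$ in layer $l\ge2$,*

$$
T_i+\tfrac14\log(1+\lambda a_i^l)\ge\tfrac12\log\lambda'+\tfrac12\log(1+\lambda'K_{l-1})-C\log\big(r_i(1+K_{l-1})\big).
$$

*For a neuron in the first layer,*

$$
T_i+\tfrac14\log(1+\lambda a_i^1)\ge\tfrac{D+1}2\log\lambda'-C\log r_i .
$$

**Lemma 3.** *For every $q\in\mathcal Q_\infty$ and every $\tau>0$, with no upper restriction on $\tau$,*

$$
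H_\tau(q)\ge nF(\tau)+\frac{\mathcal E}8+\frac n4\sum_{l=1}^{L-1}\log(1+\lambda_lK_l)-Cn .
$$

**Lemma 4.** *For $1\le M\le\infty$, $H^*\le nF(\tau)+Cn$.*

**Lemma 5.** *For $1\le M\le\infty$, $J^*\le H^*+Cn^{1-\gamma}$.*

These lemmas are proved in Appendix B.

### A.2 Proof of Theorem 1

Until the final step, we also allow $M=\infty$.

**Consequences of near-optimality.** By (7) and Lemmas 4 and 5,

$$
\tfrac12\|\mu_w\|^2+H_\tau(q)\le J(q)\le H^*+\Delta+Cn^{1-\gamma}\le nF(\tau)+Cn. \tag{8}
$$

Using $H_\tau(q)\ge H^*$ for the first bound below, and Lemma 3 for the others, we obtain

$$
\|\mu_w\|^2\le2\Delta+Cn^{1-\gamma},\qquad\mathcal E\le Cn,\qquad K_l\le C/\lambda_l\quad(l<L). \tag{9}
$$

By Lemma 1, every fixed moment of each $A_l$ is now bounded.

**Variance from the output layer.** For each parameter value, $\|h^1(\cdot)\|^2$ is convex. Therefore

$$
\frac1n\mathbb E\|h^1(x)\|^2\le\frac1n\sum_j\pi_j\,\mathbb E\|h^1(x_j)\|^2\le RK_1 .
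$$

Since $\psi$ is 1-Lipschitz,

$$
\|h^l(x)-h^l(x_j)\|\le A_2\cdots A_l\,\|h^1(x)-h^1(x_j)\|.
$$

The layers are independent, so for every $l\le L$,

$$
\frac1{Nn}\sum_j\mathbb E\|h^l(x)-h^l(x_j)\|^2\le CK_1\le\frac C{\lambda_1}. \tag{10}
$$

Let $\bar s^2$ be the largest variance in the output layer. Insert

$$
h_i^L(x)^2\le2h_i^L(x_j)^2+2\big(h_i^L(x)-h_i^L(x_j)\big)^2
$$

into the definition of $U$, and average over $j$. This gives the first bound below, and Lemma 1 gives the second:

$$
U(x)\le2V+C\bar s^2/\lambda_1,\qquad U(x)\le C\bar s^2. \tag{11}
$$

**Variance from the hidden layers.** The gradient of $m(x)$ with respect to the pre-activations of layer $l$ has norm at most $A_{l+1}\cdots A_L\|\mu_w\|/\sqrt n$. Passing to the gradient with respect to $(W^l,b^l)$ multiplies the squared norm by $\beta_l^2+\|h^{l-1}(x)\|^2/n$, or by $\beta_1^2+\|x\|^2$ when $l=1$. Lemma 1 and (9) give

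$$
\mathbb E\|\nabla_\theta m(x)\|^2\le C\|\mu_w\|^2/n\le C(\Delta/n+n^{-\gamma}). \tag{12}
$$

Both (12) and the second bound in (11) hold whenever $\|x\|\le R$.

**Variance at the data.** By (8),

$$
V\le\langle(f-y)^2\rangle\le\frac{2J(q)}{n\tau}\le\frac{C\operatorname{Log}_2\tau}\tau .
$$

For a lower bound, take $\tau'=1/V$ in (7). Lemma 3 and (8) give $F(1/V)\le F(\tau)+C$. Every term of $F$ is non-decreasing, and one of them is $\frac12\log\operatorname{Log}\tau$. Hence

$$
\operatorname{Log}(1/V)\le C\operatorname{Log}\tau .
$$

This proves (3). Applying $\operatorname{Log}$ a further $L-2$ times gives $\operatorname{Log}_{L-1}(1/V)\le C\lambda_1$.

**Conclusion.** Now let $M<\infty$. By (6), (11), (12) and the Poincaré inequality,

$$
\mathrm{Var}_q[f(x)]\le2V+CM\big(1/\lambda_1+\Delta/n+n^{-\gamma}\big).
$$

The second bound in (11), together with (12) at the training inputs, also gives $V\le CM$. Considering $V\le1$ and $V>1$ separately, we get $V\le CM/\operatorname{Log}_{L-1}(1/V)$. Substituting this and the bound on $1/\lambda_1$ proves (2). ∎

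### A.3 Proof of Theorem 2

By (7) and Lemmas 3–5,

$$
nF(\tau)-Cn\le H^*\le J^*\le nF(\tau)+Cn,
$$

which is (4).

Let $q$ maximise the ELBO over $\mathcal Q_\infty$. Then (3) and (9)–(12) hold with $\Delta=0$. The first claim in (5) follows from (9) and (10), since $\lambda_l\ge\lambda_1$ for $1\le l<L$.

Optimality in the output variances gives $s_{w_i}^2=1/(1+\tau a_i^L)$ and $s_b^2=1/(1+n\tau\beta^2)$. Thus $\bar s\le1$, and $I$ contains only hidden parameters. It follows that $U(x)\le C/\lambda_1$: use the first bound in (11) with (3) when $\tau\ge1$, and the second bound when $\tau<1$.

Finally, apply the Poincaré inequality conditionally on $\theta_I$:

$$
\mathbb E\,\mathrm{Var}[f(x)\mid\theta_I]=U(x)+\mathbb E\,\mathrm{Var}[m(x)\mid\theta_I]\le C/\lambda_1+n^{\gamma/2}\,\mathbb E\|\nabla_\theta m(x)\|^2 .
$$

Now (12) completes the proof. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

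Write each entry of $W^l$ as

$$
\big(\mu+(s^2-4)_+^{1/2}G\big)+\min(s,2)\,G',
$$

with $G,G'$ independent standard Gaussians.

By Minkowski's inequality, the squared Frobenius norm of the matrix of first terms has $L^{t/2}$ norm at most $C_t\mathcal E$. Adding independent centred noise to the matrix of second terms turns it into a matrix of i.i.d. $\mathcal N(0,4)$ entries. By Jensen's inequality, this can only increase the moments of its operator norm. That norm therefore has $L^t$ norm at most $C_t\sqrt n$. The same argument applies to $b^l$.

The bound on $h^l$ follows by induction from $\|h^1\|\le C\sqrt nA_1$ and $\|h^l\|\le A_l\|h^{l-1}\|+C\sqrt nA_l$. ∎

### B.2 Proof of Lemma 2

Let $Z\sim\mathcal N(u,v^2)$ and $t>0$. If $v\ge|u|/t$, then

$$
\mathbb E\psi(Z)^2\ge v^2\,\mathbb E(G-t)_+^2\ge v^2\Pr(G\ge t+1)\ge v^2e^{-t^2}/C .
$$

Thus, in all cases,

$$
v^2\le u^2/t^2+Ce^{t^2}\,\mathbb E\psi(Z)^2. \tag{13}
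$$

Since $r_i\ge2$, additive constants can be absorbed into the last term of each claimed inequality. Both claims are immediate if $\lambda\le e$, as then $\lambda'=1$. Assume $\lambda>e$, and write $a=a_i^l$ and $K=K_{l-1}$.

**Case 1: $a>\lambda^{-1/2}$.** Here

$$
\tfrac14\log(1+\lambda a)\ge\lambda'/8\ge(D+1)\log\lambda'-C.
$$

Both claims follow, using $1+\lambda'K\le\lambda'(1+K)$ when $l\ge2$.

**Case 2: $a\le\lambda^{-1/2}$.** First let $l\ge2$. Let $s_0$ be the standard deviation of the bias, and $s_*$ the smallest standard deviation among the incoming weights. Given $h=h^{l-1}(x_j)$, the pre-activation is Gaussian, with mean $u$ and variance $v^2$ satisfying

$$
u^2\le Cr_i^2(1+\|h\|^2/n),\qquad v^2\ge\beta_l^2s_0^2+s_*^2\|h\|^2/n .
$$

Apply (13) with $t^2=\lambda'/4$, and average over $h$ and $j$. Since $e^{t^2}a\le e^{-\lambda'/4}\le4/\lambda'$,

$$
s_0^2+s_*^2K\le B/\lambda',\qquad B=Cr_i^2(1+K)\ge1 .
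$$

For every $s$, we have $\varphi(\min(s,1))\ge\frac12\log\max(1,s^{-2})-\frac12$. Keeping only the two parameters above gives

$$
T_i\ge\frac12\log\frac{\lambda'}B+\frac12\log\max\Big(1,\frac{\lambda'K}B\Big)-1\ge\frac12\log\lambda'+\frac12\log(1+\lambda'K)-\log B-C .
$$

For $l=1$, the pre-activation has variance $\beta_1^2s_0^2+\sum_ds_d^2x_{jd}^2$ and squared mean at most $Cr_i^2$. Average (13) over $j$ and use $\frac1N\sum_jx_{jd}^2\ge1/R$. Each of the $D+1$ variances is then at most $Cr_i^2/\lambda'$. Summing their costs proves the second claim. ∎

### B.3 Proof of Lemma 3

We have $\varphi(s)=\varphi(\min(s,1))+\varphi(\max(s,1))$ and $\varphi(\max(s,1))\ge(s^2-4)_+/4$. Therefore

$$
\mathrm{KL}_{\rm hidden}\ge\mathcal E/4+\sum_iT_i,
$$

where the sum is over all hidden neurons.

Sum Lemma 2 over these neurons, taking $\lambda=\lambda_l$ in layer $l$. For $l<L$, concavity gives

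$$
\frac14\sum_i\log(1+\lambda_la_i^l)\le\frac n4\log(1+\lambda_lK_l).
$$

This uses up half of the term $\frac n2\log(1+\lambda_lK_l)$ supplied by layer $l+1$. For $l=L$, the corresponding sum is at most the second term of $H_\tau$.

By concavity and Lemma 1, the error terms total at most $Cn\log(2+\mathcal E/n)$. Hence

$$
H_\tau(q)\ge nF(\tau)+\frac{\mathcal E}4+\frac n4\sum_{l<L}\log(1+\lambda_lK_l)-Cn\log(2+\mathcal E/n).
$$

The subtracted term is at most $\mathcal E/8+C'n$. ∎

### B.4 Proof of Lemma 4

We construct a member of $\mathcal Q_1$. For a large constant $A$:

- Give each bias in layer $l$ mean $-A/\beta_l$ and variance $1/\lambda_{l-1}$.
- Give each entry of $W^1$ mean zero and variance $1/\lambda_0$.
- Leave $W^2,\dots,W^L$ at the prior.

Then $\mathrm{KL}_{\rm hidden}\le nF(\tau)+Cn$ and $\mathcal E\le Cn$.

Fix a training input. For $1\le l<L$, let $\mathcal G_l$ be the event $\|h^l\|^2/n\le1/\lambda_l$, and let $\mathcal G_0$ be the sure event. Given the earlier layers, and on $\mathcal G_{l-1}$, the pre-activations in layer $l$ are i.i.d. $\mathcal N(-A,v^2)$. Here $v^2\le C_0/\lambda_{l-1}$, with $C_0$ independent of $A$. For large $A$, each activation therefore has conditional second moment at most

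$$
v^2e^{-A^2/(2v^2)}\le\tfrac12e^{-\lambda_{l-1}}\le\frac1{2\lambda_l}.
$$

Its higher moments are bounded. For $l<L$ we have $\lambda_l\le C\operatorname{Log}n$, so the deviation bound for averages gives $\Pr(\mathcal G_{l-1}\setminus\mathcal G_l)\le Cn^{-4}$.

Thus $\Pr(\mathcal G_{L-1}^c)\le Cn^{-4}$. Each last-layer pre-activation is conditionally Gaussian, and has a bounded fourth moment by Lemma 1. Cauchy–Schwarz gives $a_i^L\le1/(2\tau)+Cn^{-2}$. Hence $\tau a_i^L\le C$, and $H_\tau\le nF(\tau)+Cn$. ∎

### B.5 Proof of Lemma 5

For bounded $n$, the prior is a sufficient comparison, so assume $n$ is large. Choose $q\in\mathcal Q_M$ with $H_\tau(q)\le H^*+1$. Lemmas 3 and 4 give $\mathcal E\le Cn$, and so $K_l\le C$ for every $l$.

In each layer, let $S_l$ consist of $k$ neurons with the smallest values of $a_i^l$. Then $\langle\|h^l_{S_l}\|^2\rangle\le C$. We replace these neurons by a scaled copy of $g$. Write

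$$
g^0=x,\qquad g^l=\psi(B^lg^{l-1}+c^l),\qquad g=u\cdot g^L+c,\qquad\alpha=n^{-\kappa/(4L)}.
$$

**Step 1: insert the subnetwork.** Give every incoming weight and bias of $S_l$ variance one. Give the weights from $S_{l-1}$, or from the inputs when $l=1$, means $\sqrt n\,\alpha B^l$. Give the other incoming weights mean zero, and the biases means $\sqrt n\,\alpha^lc^l/\beta_l$.

This adds at most $Cn\alpha^2$ to the KL divergence, and the excess remains $O(n)$. Denote the new activations by $\tilde h^l$, and write

$$
\tilde h^l_{S_l}=\sqrt n\,\alpha^lg^l+e_l,\qquad e_0=0.
$$

Then $\|e_l\|\le C\|e_{l-1}\|+\|\xi_l\|$, where $\xi_l\in\mathbb R^k$ is the new pre-activation noise. Its coordinates are conditionally Gaussian with variance $\beta_l^2+\|\tilde h^{l-1}\|^2/n$, or $\beta_1^2+\|x\|^2$ when $l=1$. By Lemma 1, every fixed moment of $\|e_l\|$ is bounded, uniformly over $\|x\|\le R$.

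**Step 2: bound the effect on the other neurons.** Couple the old and new networks so that all unchanged parameters agree. Put $d_l=\|\tilde h^l-h^l\|$, with $d_0=0$. Then

$$
d_l\le A_ld_{l-1}+\|h^l_{S_l}\|+\|e_l\|+C\sqrt n\,\alpha .
$$

Iterating gives $d_{L-1}\le\sqrt n\,\alpha Y+Y'$. Here $Y=CA_1\cdots A_{L-1}$ has bounded moments of every order, and $\langle Y'^2\rangle\le C$ by independence of the layers.

For every $t>0$, we have $(\alpha Y-\sqrt\alpha)_+^2\le\alpha^{t/2}Y^{t+2}$. Taking $t$ large gives

$$
\Big\langle\big(d_{L-1}/\sqrt n-\sqrt\alpha\big)_+^2\Big\rangle\le C/n. \tag{14}
$$

**Step 3: compensate in the last hidden layer.** Let $i\notin S_L$. Given the earlier layers, the change in its pre-activation is Gaussian. Its absolute mean and its standard deviation are both at most $r_id_{L-1}/\sqrt n$. The change is therefore at most $r_i(1+|G_i|)d_{L-1}/\sqrt n$, where $G_i$ is a standard Gaussian independent of $d_{L-1}$.

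Shift the mean of this neuron's bias so that its pre-activation falls by $r_i\sqrt\alpha\,(1+\log n)$. Since $\sum_ir_i^2\le Cn$, these shifts together add at most $Cn\sqrt\alpha\log^2n$ to the KL divergence. The resulting activation is at most

$$
h_i^L+r_i(1+|G_i|)\big(d_{L-1}/\sqrt n-\sqrt\alpha\big)_++r_i(|G_i|-\log n)_+ .
$$

By (14) and Minkowski's inequality, its averaged second moment $\hat a_i$ satisfies

$$
\sqrt{\hat a_i}\le\sqrt{a_i^L}+Cr_i/\sqrt n.
$$

The function $t\mapsto\frac12\log(1+\tau t^2)$ is increasing and $\sqrt\tau$-Lipschitz on $[0,\infty)$. Hence

$$
\frac12\sum_{i\notin S_L}\log(1+\tau\hat a_i)\le\frac12\sum_i\log(1+\tau a_i^L)+C\sqrt{\tau n}. \tag{15}
$$

**Step 4: choose the output layer.** For $i\notin S_L$, take $w_i\sim\mathcal N(0,1/(1+\tau\hat a_i))$. These weights contribute exactly the left side of (15) to $J$.

Give the weights on $S_L$ means $\alpha^{-L}u$, and the output bias mean $c/\beta$, all with standard deviation $1/n$. Their KL cost is at most $C(\alpha^{-2L}+\log n)$. Given the hidden layers, the output at $x_j$ has mean

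$$
y_j+\alpha^{-L}\,u\cdot e_L(x_j)/\sqrt n .
$$

These parameters therefore contribute at most $C(\alpha^{-2L}/n+n^{-2})$ to $\langle(f-y)^2\rangle$.

Every variance we have set is at most one, so the resulting distribution lies in $\mathcal Q_M$. Adding the costs,

$$
J^*\le H^*+C\Big(n\sqrt\alpha\log^2n+\sqrt{\tau n}+(1+\tau)\alpha^{-2L}+\log n\Big).
$$

Since $\sqrt\alpha=n^{-\kappa/(8L)}$, $\alpha^{-2L}=n^{\kappa/2}$ and $\tau\le Rn^{1-\kappa}$, the error is at most $Cn^{1-\gamma}$. ∎

## C Proof of Proposition 1

For bounded $n$, the prior has the required properties, so assume $n$ is large. Choose the affine function $\ell$ used to construct $g$ so that it also distinguishes $x_*$ from the training inputs.

Add the two neurons $\psi(\pm(\ell(x)-\ell(x_*)))$ to layer $L-1$ of $g$. Add to layer $L$ a neuron with output weight zero and pre-activation $-C_1|\ell(x)-\ell(x_*)|$. For large $C_1$, this pre-activation is at most $-1$ at every training input. It is zero at $x_*$.

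Apply the construction of Lemma 5 to this $g$. Then give the added last-layer neuron bias variance $M$ and output weight mean $\sqrt{nv/M}$. The KL divergence increases by at most $nv/(2M)+M/2$.

At a training input, this neuron's pre-activation is at most

$$
-\sqrt n\,\alpha^L+\xi+\beta_L\sqrt M\,G,
$$

where $\xi$ has bounded moments of every order and $G$ is the standardised bias noise. Since $\sqrt n\,\alpha^L\ge n^{1/4}$ and $M\le n^{1/20}$, its activation has second moment at most $Cn^{-3}$. The loss estimate in Step 4 therefore still holds, with a larger constant. As $J^*\ge H^*$, the shortfall is at most $nv/M+Cn^{1-\gamma}$.

At $x_*$, the pre-activation is $\xi+\beta_L\sqrt M\,G$, where $\xi$ is independent of $G$ and again has bounded moments. With probability at least $1/2$ we have $|\xi|\le C$. On that event, the variance of the activation over $G$ is at least $M/C$. The output weight is independent and has second moment at least $nv/M$. Conditioning on all parameters except this bias gives $\mathrm{Var}_q[f(x_*)]\ge v/C$. ∎

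## D Proof of Theorem 3

Given the hidden layers, $f$ is a centred GP under the prior, with kernel

$$
\hat\Sigma(x,x')=h^L(x)\cdot h^L(x')/n+\beta^2.
$$

Restrict this kernel and its infinite-width limit $\Sigma$ to the distinct points $x_1,\dots,x_N,x$.

**The limit is positive definite.** The functions $(u,b)\mapsto\psi(u\cdot x'+\beta_1b)$ for distinct $x'$ have kinks on distinct hyperplanes, so they are linearly independent. The first-layer kernel is therefore positive definite. In each later layer, the limiting pre-activations form a non-degenerate Gaussian vector. Their rectified coordinates are again linearly independent. Thus $\Sigma$ is positive definite, and $v_{\rm GP}(x)>0$.

**The posterior concentrates on this kernel.** Given one layer, the Gram matrix of the next is an average of $n$ i.i.d. terms. Its conditional mean is continuous in the previous Gram matrix, and the moments of the terms are bounded when that matrix is bounded. Induction and the deviation bound for averages show that, for fixed $\delta>0$, the event

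$$
\mathcal G=\{\|\hat\Sigma-\Sigma\|\le\delta\}
$$

has prior probability $1-O(n^{-t})$ for every $t$.

The likelihood of the hidden layers is $\mathcal N(y;0,\hat\Sigma_X+\sigma^2I)$, where $\hat\Sigma_X$ is the training block. For small $\delta$, it is bounded below on $\mathcal G$. Everywhere, it is at most $\sigma^{-N}\le Cn^N$. Hence the posterior probability of $\mathcal G$ tends to one.

**Variances.** Given the hidden layers, the posterior variance at $x$ is at least the noise-free conditional variance computed from $\hat\Sigma$. That quantity is continuous at $\Sigma$. The law of total variance, followed by $n\to\infty$ and $\delta\to0$, gives the lower bound $v_{\rm GP}(x)$.

At a training input, the conditional variance is at most $\sigma^2$. The vector of conditional means is $y-\sigma^2(\hat\Sigma_X+\sigma^2I)^{-1}y$. It is always within $\|y\|$ of $y$, and within $C\sigma^2$ of $y$ on $\mathcal G$. The total posterior variance at each training input therefore tends to zero. ∎
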